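\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\tp{^\top}
\newcommand\Brack[1]{[\![#1]\!]}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cB{\mathcal{B}}
\newcommand\cU{\mathcal{U}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cH{\mathcal{H}}
\newcommand\cW{\mathcal{W}}
\newcommand\cP{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sx}{sxdeg}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Conic Descriptions of Inner Products over Euclidean Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial wildfire models couple the spread of a fire to the wind through inner products of vectors in Euclidean balls. Brun, Sun, and Watson relax one such product by a second-order conic (SOC) inequality, since their description of its convex hull is semidefinite. We determine whether this gap can be closed. We embed their inequality in a family that defines the hull in every dimension $n\ge2$, and we find a best choice of $2K-1$ members, which divides their worst-case error by $K^2$. We then prove that no finite SOC system describes the hull, even with auxiliary variables, whereas $3\times3$ semidefinite blocks suffice. For $m$ products that share a wind vector, the family defines the joint hull if and only if $m<n$. In the plane, we give an exact semidefinite description for every $m$ and show that its blocks must grow with $m$. For $m\ge n\ge3$, with at most finitely many exceptions, the joint hull has no semidefinite description at all.
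\end{abstract}

\section{Introduction}

A wildfire can disable several elements of a power grid within hours, and the wind largely decides which ones. To find the worst case, \citet{bsw} let an adversary choose both the wind $w$ and the displacement $d_e$ of the fire toward each element $e$. The admissible displacement grows with $\ip{d_e}{w}$, so their model contains one nonconvex inner product per element and period. Both factors range over Euclidean balls.

The model also has binary variables, which makes SOC constraints much more useful than semidefinite ones. For a single product in the plane, with both balls scaled to unit radius, Theorem~2 of \citet{bsw} states that $z\le\ip dw$ implies the \emph{rotated McCormick inequality}
\begin{equation}\label{eq:rmc}
\norm{d-w}^2\le2-2z.
\end{equation}
This inequality can be far from tight. At $d=0$ and $\norm w=1$, it allows $z=1/2$, while the convex hull requires $z\le0$. We ask how much further SOC constraints can reduce this error, whether they can remove it, and what changes when several products share the wind.

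\subsection{Literature Review}

Inequality~\eqref{eq:rmc} is derived from the envelope of \citet{mccormick}. \citet{bsw} combine it with constraints on $2\times2$ minors, and they use a theorem of \citet{wkk} to show that the Shor relaxation gives the hull of one product. Another semidefinite description follows from the work of \citet{hildebrand} on Lorentz-positive maps. \citet{ba} apply that work to bilinear optimization over balls. Their Lemma~4 implies the validity of the closed-form bound \eqref{eq:phi} below, an expression also familiar from the fidelity of two qubits \citep{jozsa}. \citet{oh} convexify bounded scalar products with a common factor over a box, where the hull is a polytope.

A separate line of research proves that conic descriptions do not exist. Building on the factorization theorem of \citet{gpt}, \citet{fawzi} shows that the $3\times3$ semidefinite cone has no SOC description, and \citet{averkov} extends his argument to larger blocks. \citet{scheiderer} gives convex semialgebraic sets with no semidefinite description.

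We transfer these results to inner products by rescaling the hull and passing to a limit. Infinitesimal rescaling is also central to Scheiderer's argument. Our compactness step adapts the normalization of \citet{bdp}, which underlies the semicontinuity of positive semidefinite rank \citep{psdrank}; see also \citet{akw}. To our knowledge, neither the SOC representability of the hull of one inner product nor the semidefinite representability of the joint hull for $m\ge n$ has been determined before.

\subsection{Contributions}

We study $m$ inner products in dimension $n\ge2$ with one common factor, and obtain four results.
\begin{enumerate}
\item We extend \eqref{eq:rmc} to a family of \emph{weighted McCormick inequalities}, which defines the hull if and only if $m<n$. An explicit set of $2K-1$ weights lowers the worst-case error for one product from $1/2$ to $1/(2K^2)$, and no set of that size does better (Theorems~\ref{thm:exact} and~\ref{thm:error}).
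\item We prove that the hull has no exact SOC description, already for one product in the plane. For $m<n$, the smallest possible order of semidefinite blocks is exactly three (Theorem~\ref{thm:soc}).
\item For $n=2$, the setting of the wildfire model, we describe the joint hull exactly for every $m$ and show that blocks of order at least $\lceil m/2\rceil$ are needed (Theorems~\ref{thm:plane} and~\ref{thm:many}). For linear objectives with no wind term, convexifying each product separately loses at most the sharp factor $\pi/(2\sqrt2)\approx1.11$ (Proposition~\ref{prop:ratio}).
\item For all but finitely many pairs $m\ge n\ge3$, we prove that the joint hull has no semidefinite description (Theorems~\ref{thm:many} and~\ref{thm:square}). In particular, for $n\ge24$, such a description exists if and only if $m<n$.
\end{enumerate}

Section~\ref{sec:model} defines the sets and collects the known results that we use. Section~\ref{sec:weighted} develops the weighted inequalities, and Section~\ref{sec:soc} rules out an exact SOC description. Section~\ref{sec:shared} treats the case $m\ge n$. Section~\ref{sec:conclusion} lists what remains open.

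\subsection{Notation}

Let $\Brack m:=\{1,\dots,m\}$. Norms of vectors are Euclidean, $\cB_n$ and $\cU_n$ are the unit ball and unit sphere of $\R^n$, and $\iota_i$ is the $i$-th coordinate vector. The symmetric and the positive semidefinite matrices of order $k$ form the sets $\mathbb S^k$ and $\mathbb S^k_+$, with inner product $\ip AB=\tr(AB)$. We abbreviate linear matrix inequality to LMI.

\section{Inner Products with a Shared Wind}\label{sec:model}

For $n\ge2$ and $m\ge1$, define
\[
\cZ_{n,m}:=\{(w,d_1,\dots,d_m,z)\,:\,w\in\cB_n,\ d_e\in\cB_n,\ z_e\le\ip{d_e}w\ \ \forall e\in\Brack m\},
\qquad \cH_{n,m}:=\conv(\cZ_{n,m}).
\]
The set $\cZ^{\mathrm{IP}}_n$ of \citet{bsw} has radii $\overline R$ and $\varepsilon$. It becomes $\cZ_{n,1}$ when $(d,w,z)$ is replaced by $(d/\overline R,\,w/\varepsilon,\,z/(\varepsilon\overline R))$. One period of their model, with $m$ grid elements, involves $\cZ_{2,m}$.

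Let $h(a,b,c)$ be the supremum of $\ip aw+\sum_e(\ip{b_e}{d_e}+c_ez_e)$ over $\cH_{n,m}$. It is infinite unless $c\ge0$. For $c\ge0$, maximizing over $z$ and the $d_e$ leaves a convex function of $w$, so
\begin{equation}\label{eq:h}
h(a,b,c)=\max_{w\in\cU_n}\ \Big(\ip aw+\sum_{e=1}^m\norm{b_e+c_ew}\Big).
\end{equation}

\subsection{Conic Descriptions}

A \emph{$(k,r)$-description} of a set $C$ expresses it as the projection $(x,u)\mapsto x$ of a set defined by linear equations and at most $r$ LMIs $A_i(x,u)\succeq0$, each of order at most $k$. The \emph{semidefinite extension degree} $\sx(C)$ is the least $k$ for which such a description exists for some $r$, and is $\infty$ if there is none. A set has an SOC description, with auxiliary variables allowed, exactly when $\sx(C)\le2$ \citep{averkov}.

Affine images, affine preimages, finite intersections, and Minkowski sums do not raise the largest block order. Neither does passing from a compact convex set to the cone it generates, as one sees by homogenizing the constraints. Our lower bounds start from three known results.

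\begin{theorem}[\citealt{fawzi}; \citealt{averkov}, Cor.~4; \citealt{scheiderer}, Cor.~4.25]\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] $\sx(\mathbb S^3_+)=3$.
\item[(b)] The cone of nonnegative univariate polynomials of degree at most $2D$ has $\sx=D+1$.
\item[(c)] The cones of nonnegative sextic forms in three variables and of nonnegative quartic forms in four variables have $\sx=\infty$.
\end{enumerate}
\end{theorem}

We also use a standard form of duality \citep[cf.][]{gpt}. Suppose that $C\neq\emptyset$ has a $(k,r)$-description. Then an affine function $\ell$ is nonnegative on $C$ if and only if there are $B_0\ge0$ and $B_i\succeq0$ such that
\begin{equation}\label{eq:dual}
\ell(x)=B_0+\sum_{i=1}^r\ip{A_i(x,u)}{B_i}
\end{equation}
on the affine hull of the feasible pairs $(x,u)$. Indeed, on this affine hull each $A_i$ is supported on the range that it has at a relative interior point. After restricting to these ranges, Slater's condition holds and semidefinite duality applies. Since \eqref{eq:dual} is linear in $(\ell,B)$, the epigraph of the support function of $C$ has a $(k,r+1)$-description.

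\subsection{Reducing the Dimension}

At every point of $\cZ_{n,m}$, and for all $e\in\Brack m$ and $i\in\Brack n$,
\begin{equation}\label{eq:cut}
z_e+d_{ei}\le\ip{d_e}{w+\iota_i}\le\norm{w+\iota_i}\le\sqrt{2+2w_i}\le\sqrt2+w_i/\sqrt2 .
\end{equation}
The two ends are equal exactly when $\norm w=1$, $w_i=0$, $d_e=(w+\iota_i)/\sqrt2$, and $z_e=1/\sqrt2$. One element can therefore be used to confine the wind to an equator.

\begin{lemma}\label{lem:reduce}
For $n\ge2$ and $m\ge1$, both $\sx(\cH_{n,m+1})$ and $\sx(\cH_{n+1,m+1})$ are at least $\sx(\cH_{n,m})$.
\end{lemma}

\begin{proof}
Deleting an element projects $\cH_{n,m+1}$ onto $\cH_{n,m}$. For the second bound, consider the face of $\cH_{n+1,m+1}$ on which the two ends of \eqref{eq:cut} agree for $e=m+1$ and $i=n+1$. It is the convex hull of the points of $\cZ_{n+1,m+1}$ with this property. Deleting the last element and the last coordinate of each vector maps these points onto $\{(w,d,z)\in\cZ_{n,m}:\norm w=1\}$. The convex hull of this set is $\cH_{n,m}$, because $\ip{d_e}w$ is linear in $w$ for fixed $d_e$.
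\end{proof}

\section{Weighted McCormick Inequalities}\label{sec:weighted}

Inequality~\eqref{eq:rmc} gives the two balls equal weight. Section~\ref{sub:exact} shows that varying the weight recovers the hull of one product, and Section~\ref{sub:weights} identifies the best weights to keep.

\subsection{Validity and Exactness}\label{sub:exact}

For $\lambda>0$, the \emph{weighted McCormick inequality} is the SOC constraint
\begin{equation}\label{eq:wmc}
\norm{\lambda d-w}^2\le\lambda^2+1-2\lambda z.
\end{equation}
The case $\lambda=1$ is \eqref{eq:rmc}. For $d,w\in\cB_n$, write $\alpha:=1-\norm d^2$ and $\beta:=1-\norm w^2$. Expanding the square turns \eqref{eq:wmc} into
\[
z\le\varphi_\lambda(d,w):=\ip dw+\tfrac12(\lambda\alpha+\beta/\lambda).
\]
Hence \eqref{eq:wmc} holds for all $\lambda>0$ if and only if
\begin{equation}\label{eq:phi}
z\le\varphi(d,w):=\ip dw+\sqrt{\alpha\beta}.
\end{equation}
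Let $\cW_{n,m}$ be the convex set defined by the ball constraints and by \eqref{eq:wmc} for every $(d_e,w,z_e)$ and every $\lambda>0$.

\begin{theorem}\label{thm:exact}
It holds that $\cH_{n,m}\subseteq\cW_{n,m}$, with equality if and only if $m<n$.
\end{theorem}

\begin{proof}
The inclusion follows from $\ip dw\le\varphi(d,w)$ and the convexity of $\cW_{n,m}$.

Let $m<n$ and take a point of $\cW_{n,m}$. We may assume $z_e=\varphi(d_e,w)$ for all $e$. If $\beta=0$, the point is in $\cZ_{n,m}$. Otherwise, set $\alpha_e:=1-\norm{d_e}^2$ and $\kappa_e:=\sqrt{\alpha_e/\beta}$, and choose a unit vector $v$ orthogonal to the $m$ vectors $d_e-\kappa_ew$. The equation $2s\ip wv+s^2=\beta$ has one negative and one positive root. As $\ip{d_e}v=\kappa_e\ip wv$, each root satisfies
\[
\norm{w+sv}^2=1,\qquad \norm{d_e+s\kappa_ev}^2=\norm{d_e}^2+\kappa_e^2\beta=1,\qquad
\ip{d_e+s\kappa_ev}{w+sv}=\ip{d_e}w+\kappa_e\beta=z_e .
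\]
The given point thus lies between two points of $\cZ_{n,m}$.

Let $m\ge n$, and add the inequalities \eqref{eq:cut} with $i=e\in\Brack n$. They cannot all be tight, since that would force both $\norm w=1$ and $w=0$. So $\sum_{e=1}^n(z_e+d_{ee}-w_e/\sqrt2)<n\sqrt2$ on $\cZ_{n,m}$, and hence on $\cH_{n,m}$. Now take $w=0$, take $(d_e,z_e)=(\iota_e,1)/\sqrt2$ for $e\le n$, and set the other variables to zero. This point lies in $\cW_{n,m}$ and attains $n\sqrt2$.
\end{proof}

The sufficiency of $m<n$ can also be deduced from the symmetry condition of \citet{wkk}. Its necessity shows that, in the plane, convexifying each product separately is inexact as soon as there are two elements.

\subsection{Choosing the Weights}\label{sub:weights}

For a nonempty finite set $\Lambda$ of weights, define the worst-case error
\[
\err(\Lambda):=\max_{d,w\in\cB_n}\Big(\min_{\lambda\in\Lambda}\varphi_\lambda(d,w)-\varphi(d,w)\Big).
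\]
By Theorem~\ref{thm:exact}, this is the largest amount by which the chosen inequalities let $z$ exceed its bound in $\cH_{n,1}$. For an integer $K\ge1$, let
\[
\Lambda_K:=\{(K/k)^2,\ (k/K)^2\,:\,k\in\Brack K\}.
\]
This set has $2K-1$ members and contains $1$.

\begin{theorem}\label{thm:error}
It holds that $\err(\Lambda_K)=1/(2K^2)$. Every $\Lambda$ with $|\Lambda|\le2K-1$ has $\err(\Lambda)\ge1/(2K^2)$.
\end{theorem}

\begin{proof}
The pair $(s,t):=(\sqrt\alpha,\sqrt\beta)$ ranges over $[0,1]^2$, and
\[
\varphi_\lambda-\varphi=\tfrac12\eta_\lambda(s,t)^2,\qquad\text{where }\eta_\lambda(s,t):=\big|s\sqrt\lambda-t/\sqrt\lambda\big|.
\]
The function $\eta_\lambda$ is positively homogeneous, and $\eta_\lambda(s,t)=\eta_{1/\lambda}(t,s)$. With $\tau:=\lambda^{-1/2}$, we have $\eta_\lambda(s,1)=|\tau-s/\tau|$. Put $s_k:=k(k-1)/K^2$. The quantity $\tau-s/\tau$ increases strictly in $\tau$ and decreases in $s$. At $\tau=k/K$, it equals $1/K$ for $s=s_k$ and $-1/K$ for $s=s_{k+1}$.

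For the upper bound, homogeneity and symmetry reduce the problem to $t=1$. The intervals $[s_k,s_{k+1}]$ with $k\in\Brack K$ cover $[0,1]$. On the $k$-th interval, the weight $(K/k)^2$ gives $\eta_\lambda(s,1)\le1/K$.

For the lower bound, consider the $2K$ points $(s_k,1)$ and $(1,s_k)$ with $k\in\Brack K$. Suppose $\eta_\lambda(s_k,1)<1/K$. Then $\tau<k/K$, which implies $\lambda>1$ and $\eta_\lambda(s_j,1)>1/K$ for all $j>k$. Likewise, $\eta_\lambda(1,s_k)<1/K$ implies $\lambda<1$ and $\eta_\lambda(1,s_j)>1/K$ for all $j>k$. Each weight therefore achieves $\eta_\lambda<1/K$ at no more than one of the $2K$ points, and $2K-1$ weights miss at least one point.
\end{proof}

For example, the weights $\{1/4,1,4\}$ reduce the error of \eqref{eq:rmc} from $1/2$ to $1/8$, and seven weights reduce it to $1/32$. No auxiliary variables are needed. In the original units, these errors are multiplied by $\varepsilon\overline R$.

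\section{Nonexistence of an Exact Second-Order Conic Description}\label{sec:soc}

Theorem~\ref{thm:error} leaves open whether other SOC constraints, perhaps in a larger space, could remove the error altogether. We show that they cannot. Section~\ref{sub:limit} proves that block order is preserved by limits of descriptions of bounded size, and Section~\ref{sub:zoom} exhibits a piece of $\mathbb S^3_+$ as such a limit.

\subsection{Limits of Conic Descriptions}\label{sub:limit}

\begin{lemma}\label{lem:limit}
Let $C\subset\R^p$ be compact and convex with nonempty interior. Let $C_1,C_2,\ldots\subseteq\R^p$ have $(k,r)$-descriptions, with $k$ and $r$ fixed. Suppose that each interior point of $C$ lies in $C_j$ for all large $j$, and that each point outside $C$ lies outside $C_j$ for all large $j$. Then $\sx(C)\le k$.
\end{lemma}

\begin{proof}
Translate so that $0$ is interior to $C$, and fix $\eta\in(0,1)$. We first claim that, for large $j$,
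\begin{equation}\label{eq:sandwich}
(1-\eta)C\subseteq C_j\subseteq(1+\eta)C.
\end{equation}
The first inclusion holds because $(1-\eta)C$ lies in a polytope whose vertices are interior to $C$. Suppose the second fails infinitely often. Then, along a subsequence, there are points $x_j\in C_j$ on the boundary of $(1+\eta)C$ that converge to some $x$. Choose $\theta<1$ with $\theta(1+\eta)>1$, so that $\theta x\notin C$. The point $\theta x$ is a convex combination of $x_j$ and $\theta(x-x_j)/(1-\theta)$, and the latter eventually lies in $(1-\eta)C\subseteq C_j$. Thus $\theta x\in C_j$ infinitely often, a contradiction.

Pass to a subsequence on which \eqref{eq:sandwich} holds with $\eta=\eta_j\to0$, and let $C^\circ$ be the polar of $C$. For $y\in C^\circ$, the function $1-\ip\cdot y/(1+\eta_j)$ is nonnegative on $C_j$. Apply \eqref{eq:dual} to it, and evaluate at a feasible pair above $(1-\eta_j)x$, chosen once for each $x\in C$. This gives
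\begin{equation}\label{eq:factor}
1-\frac{1-\eta_j}{1+\eta_j}\ip xy=\sum_{i=0}^r\ip{A_{ij}(x)}{B_{ij}(y)}\qquad\forall x\in C,\ y\in C^\circ,
\end{equation}
with positive semidefinite factors of order at most $k$. The left side is at most a constant $M$ independent of $j$, $x$, and $y$, so the same is true of each term.

We next bound the factors. Fix $i$ and $j$, and omit these indices. Compress all factors to the sum of the ranges of the $A(x)$, and then to the sum of the ranges of the compressed $B(y)$. Neither step changes the inner products. If the remaining space is zero, replace the factors by zero. Otherwise, some average of the $A(x)$ and some average of the $B(y)$ are positive definite. The second fact shows that the $A(x)$ form a bounded set. Let $\overline A\succ0$ maximize the determinant over its closed convex hull. Replace $A(x)$ by $\overline A^{-1/2}A(x)\overline A^{-1/2}$ and $B(y)$ by $\overline A^{1/2}B(y)\overline A^{1/2}$, so that the maximizer becomes $I$. First-order optimality gives $\tr(A(x)-I)\le0$, and therefore $\tr A(x)\le k$. Since $I$ is a limit of averages of the $A(x)$, we also have $\tr B(y)\le M$.

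After padding with zeros, all factors in \eqref{eq:factor} lie in one compact subset of $\mathbb S^k_+$. By Tychonoff's theorem, the sequence of factor maps has a cluster point $(A_i,B_i)_{i=0}^r$ in the product topology. By continuity, $1-\ip xy=\sum_i\ip{A_i(x)}{B_i(y)}$ on $C\times C^\circ$. Consequently,
\[
C=\Big\{x\,:\,\exists X_0,\dots,X_r\in\mathbb S^k_+\ \text{ s.t. }\ 1-\ip xy=\sum_{i=0}^r\ip{X_i}{B_i(y)}\ \ \forall y\in C^\circ\Big\}.
\]
Here $\subseteq$ follows by taking $X_i=A_i(x)$, and $\supseteq$ follows from $C^{\circ\circ}=C$. The equations define an affine subspace in $(x,X)$, so finitely many of them suffice.
\end{proof}

\subsection{Rescaling at a Wind-Aligned Point}\label{sub:zoom}

We magnify the hull near a point at which $d=w$ is a unit vector. In the wildfire model with zero nominal wind, this is a fire that runs downwind at full speed.

\begin{theorem}\label{thm:soc}
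For all $n\ge2$ and $m\ge1$, the set $\cH_{n,m}$ has no SOC description. If $m<n$, then $\sx(\cH_{n,m})=3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to prove the first claim for $m=1$. Suppose that $\cH_{n,1}$ has a $(2,r)$-description. For $\rho>0$, define an affine map $T_\rho(x,y,X,Y,Z):=(w,d,z)$ by
\[
d=\rho x\,\iota_1+\big(1-\tfrac12\rho^2X\big)\iota_2,\qquad
w=\rho y\,\iota_1+\big(1-\tfrac12\rho^2Y\big)\iota_2,\qquad
z=1+\rho^2\big(Z-\tfrac12X-\tfrac12Y\big).
\]
Direct computation gives $1-\norm d^2=\rho^2\alpha_\rho$ and $1-\norm w^2=\rho^2\beta_\rho$, where
\[
\alpha_\rho:=X-x^2-\tfrac14\rho^2X^2,\qquad\beta_\rho:=Y-y^2-\tfrac14\rho^2Y^2,
\]
and it gives $z-\ip dw=\rho^2(Z-xy-\tfrac14\rho^2XY)$.

Let $C_\rho\subset\R^5$ consist of the points with $X,Y\le1$ for which both $T_\rho(x,y,X,Y,Z)$ and $T_\rho(x,-y,X,Y,-Z)$ lie in $\cH_{n,1}$. This set has a $(2,2r+2)$-description. By Theorem~\ref{thm:exact} and \eqref{eq:phi}, it is defined by
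\[
X,Y\le1,\qquad\alpha_\rho,\beta_\rho\ge0,\qquad|Z-xy|\le\sqrt{\alpha_\rho\beta_\rho}+\tfrac14\rho^2XY.
\]
By the Schur complement, these conditions at $\rho=0$ define the compact convex set
\[
C:=\left\{(x,y,X,Y,Z)\,:\,\begin{bmatrix}1&x&y\\x&X&Z\\y&Z&Y\end{bmatrix}\succeq0,\ \ X,Y\le1\right\}.
\]
The set $C$ has nonempty interior. Its interior points satisfy all conditions strictly at $\rho=0$, so they lie in $C_\rho$ for small $\rho$. Conversely, a point that lies in $C_\rho$ along a sequence $\rho\to0$ lies in $C$, by continuity. Lemma~\ref{lem:limit} gives $\sx(C)\le2$.

The displayed matrices generate the cone of all matrices in $\mathbb S^3_+$ whose first diagonal entry is a largest one. The sum of three permuted copies of this cone is $\mathbb S^3_+$. Hence $\sx(\mathbb S^3_+)\le2$, contrary to Theorem~\ref{thm:known}(a).

For the second claim, Theorem~\ref{thm:exact} shows that it is enough to describe $\cW_{n,1}$ with blocks of order three. We use variables $\delta,\omega,\zeta\in\R^n$ and the constraints
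\begin{equation}\label{eq:blocks}
\begin{bmatrix}1&d_i&w_i\\d_i&\delta_i&\zeta_i\\w_i&\zeta_i&\omega_i\end{bmatrix}\succeq0\quad\forall i\in\Brack n,
\qquad\sum_i\delta_i\le1,\quad\sum_i\omega_i\le1,\quad\sum_i\zeta_i\ge z.
\end{equation}
Adding the Schur complements of these blocks yields $\alpha,\beta\ge0$ and $\sum_i\zeta_i-\ip dw\le\sqrt{\alpha\beta}$. Conversely, a point of $\cW_{n,1}$ satisfies \eqref{eq:blocks} with $\delta_i=d_i^2+\alpha/n$, $\omega_i=w_i^2+\beta/n$, and $\zeta_i=d_iw_i+\sqrt{\alpha\beta}/n$.
\end{proof}

The minor constraints of \citet{bsw} keep only the $2\times2$ principal minors in \eqref{eq:blocks}, and share $\omega$ among the elements. Our choice of $\omega$ depends only on $w$, so $\cW_{n,m}$ implies these shared constraints. They also do not reduce the worst-case error of \eqref{eq:rmc}: the point with $d=0$, $\norm w=1$, and $z=1/2$ satisfies them with $\delta_i=\omega_i=\zeta_i=w_i^2$.

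\section{The Joint Hull of Several Elements}\label{sec:shared}

When $m\ge n$, the hull requires inequalities that couple different elements. Section~\ref{sub:plane} supplies all of them in the plane and bounds their effect. Sections~\ref{sub:many} and~\ref{sub:square} prove lower bounds on the block order, first when $m$ exceeds $n$ by a sufficient margin and then at the threshold $m=n$.

\subsection{An Exact Description in the Plane}\label{sub:plane}

We use the Kronecker construction by which \citet{nps} describe sums of planar distances. Let
\[
S_1:=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad S_2:=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
and let $\Gamma_{ei}\in\mathbb S^{2^m}$ be the Kronecker product of $m$ factors, with $S_i$ in position $e$ and $I_2$ elsewhere. For $y\in\R^2$, the eigenvalues of $y_1\Gamma_{e1}+y_2\Gamma_{e2}$ are $\pm\norm y$.

\begin{theorem}\label{thm:plane}
A point lies in $\cH_{2,m}$ if and only if there are $X_0,X_1,X_2\in\mathbb S^{2^m}$ such that, for all $e\in\Brack m$ and $i\in\Brack2$,
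\begin{gather*}
\begin{bmatrix}X_0+X_1&X_2\\X_2&X_0-X_1\end{bmatrix}\succeq0,\qquad\tr X_0=1,\qquad w_i=\tr X_i,\\
d_{ei}=\ip{\Gamma_{ei}}{X_0},\qquad z_e\le\ip{\Gamma_{e1}}{X_1}+\ip{\Gamma_{e2}}{X_2}.
\end{gather*}
\end{theorem}

\begin{proof}
A point of $\cZ_{2,m}$ satisfies the system with $X_0=\bigotimes_e\frac12(I_2+d_{e1}S_1+d_{e2}S_2)$ and $X_i=w_iX_0$. By convexity, every point of $\cH_{2,m}$ extends to a solution.

Conversely, take a solution. If $X_0\xi=0$, the nonnegative numbers $\xi\tp(X_0\pm X_1)\xi$ sum to zero. Then $(\xi,0)$ is in the kernel of the block matrix, so $X_1\xi=X_2\xi=0$. We may therefore work on the range of $X_0$ and define the complex symmetric matrix
\[
T:=X_0^{-1/2}(X_1+\mathrm iX_2)X_0^{-1/2}.
\]
After this congruence, the block matrix represents the real-linear map $\xi\mapsto\xi+T\bar\xi$. The Takagi factorization \citep[Sec.~4.4]{hj} gives $T=U\Delta U\tp$, with $U$ unitary and $\Delta$ diagonal and nonnegative. The vectors $\mathrm iU\iota_j$ are eigenvectors of the map, with eigenvalues $1-\Delta_{jj}$, so $\Delta_{jj}\le1$. Writing $\Delta$ as a convex combination of diagonal sign matrices expresses $T$ as a convex combination of symmetric unitary matrices.

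The real and imaginary parts of a symmetric unitary matrix are symmetric and commute. Such a matrix therefore has a real orthonormal eigenbasis, with eigenvalues on the unit circle. Undoing the congruence and normalizing the vectors, we obtain
\[
X_0=\sum_lp_l\,\xi_l\xi_l\tp,\qquad X_i=\sum_lp_l\,w^l_i\,\xi_l\xi_l\tp\quad(i=1,2),
\]
with real unit vectors $\xi_l$, winds $w^l\in\cU_2$, and weights $p_l\ge0$ that sum to $\tr X_0=1$. Set $d^l_{ei}:=\xi_l\tp\Gamma_{ei}\xi_l$. Then $\ip y{d^l_e}\le\norm y$ for all $y$, so $d^l_e\in\cB_2$. The remaining constraints read $w=\sum_lp_lw^l$, $d_e=\sum_lp_ld^l_e$, and $z_e\le\sum_lp_l\ip{d^l_e}{w^l}$. The point is thus in $\cH_{2,m}$.
\end{proof}

For the five-element contingencies of \citet{bsw}, this is one LMI of order $64$ per period. The next result bounds the loss from using the cheaper set $\cW_{2,m}$. Its proof uses Gaussian rounding in the spirit of \citet{nesterov}.

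\begin{proposition}\label{prop:ratio}
For all $b_1,\dots,b_m\in\R^2$ and $c\ge0$,
\[
\max_{\cW_{2,m}}\ \sum_e\big(\ip{b_e}{d_e}+c_ez_e\big)\le\frac{\pi}{2\sqrt2}\,h(0,b,c).
\]
No smaller constant is valid for all $m$.
\end{proposition}

\begin{proof}
Fix a point of $\cW_{2,m}$. The vector $(d_e,\sqrt{\alpha_e})$ has unit length, so \eqref{eq:phi} and the Cauchy--Schwarz inequality give
\[
\ip{b_e}{d_e}+c_ez_e\le\norm{(b_e+c_ew,\,c_e\sqrt\beta)}=\big(\norm{b_e}^2+c_e^2+2c_e\ip{b_e}w\big)^{1/2}=:\nu_e.
\]
For independent standard normal $g_1,g_2$, the function $t\mapsto\E(tg_1^2+(1-t)g_2^2)^{1/2}$ on $[0,1]$ is concave and symmetric about $1/2$. Evaluating it at $0$ and $1/2$ shows that every centered Gaussian vector $G$ in the plane satisfies
\[
\sqrt{2/\pi}\,\big(\E\norm G^2\big)^{1/2}\le\E\norm G\le\tfrac12\sqrt\pi\,\big(\E\norm G^2\big)^{1/2}.
\]
Identify $\R^2$ with $\mathbb C$, and let $\psi$ be a centered Gaussian vector with covariance $\frac12(I_2+w_1S_1+w_2S_2)$. Then $\E|\psi|^2=1$ and $\E\psi^2=w$, so the Gaussian vector $b_e\bar\psi+c_e\psi$ has mean squared length $\nu_e^2$. Since $\psi/\bar\psi$ is almost surely a unit vector, \eqref{eq:h} gives
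\[
\sqrt{2/\pi}\sum_e\nu_e\le\E\Big[|\psi|\sum_e\big|b_e+c_e\psi/\bar\psi\big|\Big]\le\tfrac12\sqrt\pi\,h(0,b,c).
\]

For sharpness, let the $b_e$ be the $m$-th roots of unity and let $c_e=1$. The point with $w=0$ and $(d_e,z_e)=(b_e,1)/\sqrt2$ has value $m\sqrt2$. Meanwhile, $h(0,b,c)/m$ tends to the mean of $|1+e^{\mathrm i\theta}|$ over the circle, which is $4/\pi$.
\end{proof}

\subsection{Lower Bounds for Many Elements}\label{sub:many}

We now apply Lemma~\ref{lem:limit} to the support function \eqref{eq:h}. Call $f:\R^p\to\R$ a \emph{limit function} of $\cH_{n,m}$ if there are affine maps $L_j$ and affine functions $\ell_j$ such that $h\circ L_j+\ell_j\to f$ uniformly on bounded sets.

Limit functions are convex. They are preserved by affine substitution, by adding affine functions, and, since $h$ is positively homogeneous, by positive scaling. A finite pointwise limit of limit functions is again one. Indeed, convex functions that converge pointwise on $\R^p$ converge uniformly on bounded sets, so a diagonal sequence can be used.

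\begin{lemma}\label{lem:function}
Let $f$ be a positively homogeneous limit function of $\cH_{n,m}$ that takes a negative value. Then $\sx(\{x:f(x)\le0\})\le\sx(\cH_{n,m})$.
\end{lemma}

\begin{proof}
Suppose $k:=\sx(\cH_{n,m})$ is finite. Let $C$ and $C_j$ be the subsets of $[-1,1]^p$ on which $f\le0$ and $h\circ L_j+\ell_j\le0$, respectively. By \eqref{eq:dual}, the sets $C_j$ have $(k,r)$-descriptions with $r$ independent of $j$. Since $f$ is convex, positively homogeneous, and somewhere negative, $C$ has nonempty interior and $f<0$ there. Lemma~\ref{lem:limit} gives $\sx(C)\le k$, and $C$ generates the cone $\{f\le0\}$.
\end{proof}

For $D\ge1$, let $\cP_{n,D}$ be the space of functions on $\cU_n$ given by polynomials of degree at most $D$. Let $\sigma$ be the uniform probability measure on $\cU_n$.

\begin{proposition}\label{prop:poly}
Let $N:=\dim\cP_{n,D}$. Then $P\mapsto\max_{\cU_n}P$, defined on $\cP_{n,D}$, is a limit function of $\cH_{n,N}$.
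\end{proposition}

\begin{proof}
We first find nodes $u_1,\dots,u_N\in\cU_n$ whose evaluation functionals form a basis of the dual of $\cP_{n,D}$, and weights $\mu_e>0$, such that
\begin{equation}\label{eq:cubature}
\sum_e\mu_eq(u_e)=\int q\,d\sigma\qquad\forall q\in\cP_{n,D}.
\end{equation}
Evaluations span the dual space. Hence the determinant formed by the integral and the evaluations at $N-1$ points is a nonzero analytic function on the connected manifold $\cU_n^{N-1}$. An infinite sequence of independent uniform points is therefore almost surely dense and such that no $N-1$ of its evaluations span the integral. Fix such a sequence. The integral lies in the convex cone generated by its evaluations. Otherwise, separation would give a nonzero $q$ that is nonnegative on a dense set and has $\int q\,d\sigma\le0$. By Carath\'eodory's theorem, the integral is a positive combination of linearly independent evaluations from the sequence, and there must be exactly $N$ of them.

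For $\rho\in(0,1)$ and $w\in\cU_n$, define
\[
g_e(w):=\sqrt{1+\rho\ip{u_e}w}=\sum_{j\ge0}\binom{1/2}{j}\rho^j\ip{u_e}w^j .
\]
If $\rho=2t/(1+t^2)$, then $g_e(w)=\norm{tu_e+w}/\sqrt{1+t^2}$. For $c\ge0$, the quantity $\max_{\cU_n}\sum_ec_eg_e$ is thus the value of $h$ at a linear function of $c$. By \eqref{eq:cubature} and the rotation invariance of $\sigma$, there is a number $a_\rho$ with
\begin{equation}\label{eq:flat}
\sum_e\mu_eg_e(w)=a_\rho+O(\rho^{D+1}).
\end{equation}
All error terms are for $\rho\to0$ and are uniform in $w$.

Fix a basis of $\cP_{n,D}$ consisting of spherical harmonics. For a basis member $Y$ of degree $l\le D$, choose $\gamma(Y)\in\R^N$ such that $\sum_e\gamma_e(Y)q(u_e)=\int qY\,d\sigma$ for all $q\in\cP_{n,D}$. By the Funk--Hecke formula, $\int\ip uw^jY(u)\,d\sigma(u)$ vanishes for $j<l$ and is a positive constant times $Y(w)$ for $j=l$. As $\binom{1/2}l\ne0$, there is a constant $\kappa_l\neq0$ with
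\[
\sum_e\gamma_e(Y)g_e(w)=\kappa_l\rho^lY(w)+O(\rho^{l+1}).
\]
Extend $Y\mapsto\gamma(Y)/(\kappa_l\rho^l)$ to a linear map $G_\rho:\cP_{n,D}\to\R^N$. For $P$ in a bounded set, $G_\rho(P)=O(\rho^{-D})$ and $\sum_eG_\rho(P)_e\,g_e=P+O(\rho)$.

Finally, set $c:=\rho^{-D-1/2}\mu+G_\rho(P)$. This vector is affine in $P$, and on any bounded set it is positive for small $\rho$. By \eqref{eq:flat},
\[
\max_{\cU_n}\sum_ec_eg_e-\rho^{-D-1/2}a_\rho=\max_{\cU_n}P+O(\rho^{1/2}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:many}
For every $m$, it holds that $\lceil m/2\rceil\le\sx(\cH_{2,m})\le2^{m+1}$. If $n\ge3$ and $m\ge n+46$, then $\cH_{n,m}$ has no semidefinite description.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:function} and Proposition~\ref{prop:poly}, the cone of nonnegative members of $\cP_{n,D}$ has extension degree at most $\sx(\cH_{n,N})$.

For $n=2$, we have $N=2D+1$. Substituting $w=(1-t^2,2t)/(1+t^2)$ and multiplying by $(1+t^2)^D$ identifies this cone with the one in Theorem~\ref{thm:known}(b). So $\sx(\cH_{2,2D+1})\ge D+1$. Lemma~\ref{lem:reduce} gives the lower bound for all $m\ge3$, and it is trivial for $m\le2$. The upper bound is Theorem~\ref{thm:plane}.

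For $n=3$ and $D=6$, we have $N=(D+1)^2=49$. The nonnegative ternary sextic forms are the preimage of the cone under restriction to $\cU_3$. Theorem~\ref{thm:known}(c) gives $\sx(\cH_{3,49})=\infty$, and Lemma~\ref{lem:reduce} gives the remaining cases.
\end{proof}

\subsection{Lower Bounds at the Threshold}\label{sub:square}

In higher dimensions, semidefinite descriptions cease to exist as soon as the weighted inequalities cease to be exact. To prove this, we vary the directions $b_e$ in \eqref{eq:h} and hold the weights $c_e$ fixed.

\begin{theorem}\label{thm:square}
If $n\ge9$ and $m\ge\max\{n,24\}$, then $\cH_{n,m}$ has no semidefinite description.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, we may assume $9\le n\le24$ and $m=24$.

\emph{Step 1: the directions.} Let $v_1,\dots,v_{24}\in\R^4$ be the four vectors $\iota_i$, the twelve vectors $(\iota_i\pm\iota_j)/\sqrt2$ with $i<j$, and the eight vectors $\frac12(1,\pm1,\pm1,\pm1)$. Comparing coefficients verifies Kempner's identity \citep[see][]{reznick},
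\[
\sum_e\ip{v_e}x^6=\tfrac{15}8\norm x^6 .
\]
Let $g$ be a standard Gaussian vector in $\R^4$. Sixth powers of linear forms span the sextic forms, and $\E\ip gx^6=15\norm x^6$. Hence $\sum_eq(v_e)=\frac18\E q(g)$ for every sextic form $q$.

For traceless $X\in\mathbb S^4$, define $J(X):=(v_e\tp Xv_e)_e\in\R^{24}$. The Gaussian moments $\E[(g\tp Xg)^2\norm g^2]=16\tr X^2$ and $\E(g\tp Xg)^3=8\tr X^3$ give
\begin{equation}\label{eq:J}
\norm{J(X)}^2=2\tr X^2,\qquad\sum_eJ(X)_e^3=\tr X^3 .
\end{equation}
So $J$ is injective, and its image $\mathcal V$ has dimension nine. Identify $\R^n$ isometrically with a subspace of $\R^{24}$ that contains $\mathcal V$. Let $u_e$ be the orthogonal projection of the $e$-th coordinate vector of $\R^{24}$ onto this subspace. Then $\sum_eu_eu_e\tp=I_n$, and the cubic $p(w):=\sum_e\ip{u_e}w^3$ satisfies $p(J(X))=\tr X^3$.

\emph{Step 2: a cubic limit function.} For $w\in\cU_n$ and small $b$, put $s:=\ip bw$. Then
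\[
\norm{w+b}=\sqrt{(1+s)^2+\norm b^2-s^2}=1+s+\tfrac12(\norm b^2-s^2)(1-s)+O(\norm b^4).
\]
Given $A\in\mathbb S^n$, take $c_e:=1$ and
\[
b_e:=\rho(I_n-\rho A)u_e,\qquad a:=-\sum_eb_e+\tfrac12\rho^3\sum_e\norm{u_e}^2u_e .
\]
These are affine in $A$. Since $\sum_eu_eu_e\tp=I_n$,
\[
\sum_e\norm{b_e}^2=n\rho^2-2\rho^3\tr A+O(\rho^4),\qquad
\sum_e\ip{b_e}w^2=\rho^2-2\rho^3w\tp Aw+O(\rho^4).
\]
Summing the expansion over $e$, we obtain
\[
\ip aw+\sum_e\norm{w+b_e}=24+\tfrac12(n-1)\rho^2+\rho^3\big(w\tp Aw+\tfrac12p(w)-\tr A\big)+O(\rho^4),
\]
uniformly for $w\in\cU_n$ and bounded $A$. Maximize over $w$, remove the terms that do not depend on $w$, and divide by $\rho^3$. By \eqref{eq:h},
\[
F_0(A):=\max_{w\in\cU_n}\big(w\tp Aw+\tfrac12p(w)\big)
\]
is a limit function of $\cH_{n,24}$.

\emph{Step 3: restriction to the maximizers of the cubic.} For continuous $f_0,f_1$ on a compact set, $\max(f_1+Mf_0)-M\max f_0$ tends, as $M\to\infty$, to the maximum of $f_1$ over the maximizers of $f_0$. Let $\Pi$ be the orthogonal projection onto the complement of $\mathcal V$ in $\R^n$, and let $\mathcal M$ be the set of maximizers of $p$ on $\cU_n\cap\mathcal V$. It follows that
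\begin{align*}
F_1(A)&:=\lim_{M\to\infty}F_0(A-M\Pi)=\max_{w\in\cU_n\cap\mathcal V}\big(w\tp Aw+\tfrac12p(w)\big),\\
F_2(A)&:=\lim_{M\to\infty}M\big(F_1(A/M)-F_1(0)\big)=\max_{w\in\mathcal M}w\tp Aw
\end{align*}
are limit functions. The function $F_2$ is positively homogeneous, and $F_2(-I_n)=-1$. By Lemma~\ref{lem:function}, it remains to show that $\sx(\{F_2\le0\})=\infty$.

\emph{Step 4: quartic forms.} By \eqref{eq:J}, finding $\mathcal M$ amounts to maximizing $\tr X^3$ subject to $\tr X=0$ and $\tr X^2=1/2$. By the Lagrange conditions, the eigenvalues of a maximizer are roots of one quadratic. Up to order, they form a positive multiple of $(3,-1,-1,-1)$, $(1,1,-1,-1)$, or $(1,1,1,-3)$, and only the first has a positive sum of cubes. Hence
\[
\mathcal M=\big\{\sqrt{2/3}\,J(X_x)\,:\,x\in\cU_4\big\},\qquad\text{where }X_x:=xx\tp-\tfrac14\norm x^2I_4 .
\]

Consider the linear map that sends $A$ to the quartic form $x\mapsto-J(X_x)\tp A\,J(X_x)$. This form is nonnegative if and only if $F_2(A)\le0$. Since $J$ is injective, the range of the map contains every product of two entries of $X_x$. It therefore also contains $\norm x^4$ and the entries of $\norm x^2X_x$, because
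\[
\norm x^4=\tfrac43\tr X_x^2,\qquad\norm x^2X_x=2X_x^2-\tfrac12(\tr X_x^2)I_4 .
\]
The entries of $X_x$ and $\norm x^2$ span the quadratic forms, so the map is onto the quartic forms in four variables. It thus carries $\{F_2\le0\}$ onto the cone of nonnegative quartic forms, and Theorem~\ref{thm:known}(c) completes the proof.
\end{proof}

Table~\ref{tbl:summary} collects the results. Every pair $(n,m)$ that it does not cover satisfies $3\le n\le23$ and $n\le m\le53$.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Parameters & Weighted inequalities exact & SOC description & Smallest block order\\
\midrule
$m<n$ & Yes & No & $3$\\
$n=2\le m$ & No & No & Finite, $\ge\max\{3,\lceil m/2\rceil\}$\\
$n\ge3$, $m\ge n+46$ & No & No & $\infty$\\
$n\ge9$, $m\ge\max\{n,24\}$ & No & No & $\infty$\\
\bottomrule
\end{tabular}
\caption{Conic descriptions of $\cH_{n,m}$ for $n\ge2$.}
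\label{tbl:summary}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The rotated McCormick inequality belongs to a family that defines the convex hull of an inner product over Euclidean balls. Keeping $2K-1$ well-chosen members divides its worst-case error by $K^2$, but no finite SOC formulation is exact. When products share a factor, the family remains exact precisely while there are fewer products than dimensions. Beyond this threshold, and apart from finitely many undecided cases, a semidefinite description exists only in the plane.

The smallest undecided case is $\cH_{3,3}$. We also do not know whether $\cH_{2,m}$ has a description of size polynomial in $m$, or the best approximation rate of SOC formulations that use auxiliary variables. Our error bounds concern the inner product sets themselves. Their effect on outage times and solution times in the wildfire model has yet to be measured.

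\begin{thebibliography}{99}

\bibitem[Averkov(2019)]{averkov}
Averkov G (2019) Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3(1):128--151. Numbering as in arXiv:1806.08656.

\bibitem[Averkov et~al.(2018)]{akw}
Averkov G, Kaibel V, Weltge S (2018) Maximum semidefinite and linear extension complexity of families of polytopes. \emph{Math. Program.} 167:381--394.

\bibitem[Bri\"et et~al.(2015)]{bdp}
Bri\"et J, Dadush D, Pokutta S (2015) On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.} 153:179--199.

\bibitem[Brun et~al.(2026)]{bsw}
Brun M, Sun XA, Watson JP (2026) Modeling adversarial wildfires for power grid disruption. arXiv:2603.18473.

\bibitem[Burer and Anstreicher(2026)]{ba}
Burer S, Anstreicher KM (2026) Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017.

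\bibitem[Fawzi(2019)]{fawzi}
Fawzi H (2019) On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.} 175:109--118.

\bibitem[Fawzi et~al.(2015)]{psdrank}
Fawzi H, Gouveia J, Parrilo PA, Robinson RZ, Thomas RR (2015) Positive semidefinite rank. \emph{Math. Program.} 153:133--177.

\bibitem[Gouveia et~al.(2013)]{gpt}
Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38(2):248--264.

\bibitem[Hildebrand(2011)]{hildebrand}
Hildebrand R (2011) An LMI description for the cone of Lorentz-positive maps II. \emph{Linear Multilinear Algebra} 59(7):719--731.

\bibitem[Horn and Johnson(2013)]{hj}
Horn RA, Johnson CR (2013) \emph{Matrix Analysis}, 2nd ed. (Cambridge University Press).

\bibitem[Jozsa(1994)]{jozsa}
Jozsa R (1994) Fidelity for mixed quantum states. \emph{J. Modern Opt.} 41(12):2315--2323.

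\bibitem[McCormick(1976)]{mccormick}
McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math. Program.} 10:147--175.

\bibitem[Nesterov(1998)]{nesterov}
Nesterov Y (1998) Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9:141--160.

\bibitem[Nie et~al.(2008)]{nps}
Nie J, Parrilo PA, Sturmfels B (2008) Semidefinite representation of the $k$-ellipse. \emph{Algorithms in Algebraic Geometry} (Springer), 117--132.

\bibitem[Oh and Yang(2026)]{oh}
Oh HJ, Yang B (2026) On the convexification of a bilinearly constrained set with a common variable. arXiv:2610.16116.

\bibitem[Reznick(1992)]{reznick}
Reznick B (1992) Sums of even powers of real linear forms. \emph{Mem. Amer. Math. Soc.} 96(463).

\bibitem[Scheiderer(2018)]{scheiderer}
Scheiderer C (2018) Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2(1):26--44.

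\bibitem[Wang and K{\i}l{\i}n\c{c}-Karzan(2024)]{wkk}
Wang AL, K{\i}l{\i}n\c{c}-Karzan F (2024) On semidefinite descriptions for convex hulls of quadratic programs. \emph{Oper. Res. Lett.} 54:107108.

\end{thebibliography}

\end{document}
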